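# Computing High-Precision Fixed Points of Message Passing SVGD on the Torus Is PPADS-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing Stein variational gradient descent (MP-SVGD) uses local kernels, and so aims only at a joint distribution with the correct conditionals given each Markov blanket. We determine the computational cost of this relaxed goal. Our setting is bounded-degree graphical models on the torus, with trigonometric potentials of polynomial size and RBF kernels of unit bandwidth. Finding weighted particles whose update direction has RKHS norm at most $\varepsilon$, with $\varepsilon$ written in binary, is PPADS-complete. This holds for pairwise models and for both the Single-Kernel and the Multi-Kernel. Drawing one sample from any distribution that meets the tolerance is already PPADS-hard. Hence no variant of the method can have cost polynomial in the model size and $\log(1/\varepsilon)$ on all such models, unless two-player Nash equilibria can be found in randomized polynomial time. The kernel dimension in this result is optimal: with kernels on one coordinate instead of two, that cost is achievable. Exact conditional consistency for bounded-degree pairwise ternary models is also PPADS-complete.

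## 1 Introduction

Stein variational gradient descent (Liu & Wang, 2016) moves particles along a kernelized descent direction of the KL divergence. Zhuo et al. (2018) showed that its repulsive force weakens as the dimension grows, and proposed MP-SVGD, which gives each coordinate a kernel on its Markov blanket. With strictly positive definite blanket kernels, the update vanishes exactly when $q$ is *conditionally consistent* with the target:
$$q(x_d\mid x_{\Gamma_d})=p(x_d\mid x_{\Gamma_d})\quad\text{for every }d.$$
Their Multi-Kernel asks for less, since on a pairwise model each of its terms involves only two coordinates. In both cases $q$ is a joint distribution, which the beliefs of loopy belief propagation need not provide.

These conditions look tractable. They are local and linear in $q$, and they can be met to accuracy $\varepsilon$ at a cost polynomial in $1/\varepsilon$, however slowly the target mixes. They also resemble the conditions for a correlated equilibrium of a graphical game, which can be solved exactly in polynomial time. Could preconditioning, reweighting or an entirely different algorithm reduce the cost to a polynomial in $\log(1/\varepsilon)$?

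For bounded-degree trigonometric models on the torus, with unit bandwidth, the answer depends on the kernel dimension. It is yes for kernels on a single coordinate. For both kernels of MP-SVGD the problem is complete for PPADS, a class of total search problems that contains two-player Nash equilibrium. The lower bound applies to every distribution that meets the tolerance, so it does not depend on the number of particles or on how $q$ is represented.

**Related work.** Wang et al. (2018) independently derived blanket kernels and the same consistency condition. Related linear equations underlie the hierarchies of Rosen-Zvi et al. (2005) and Fawzi & Fawzi (2025), which work with local distributions. On a finite alphabet, our problem would be a small linear program if blanket marginals did not have to come from one joint distribution.

Balasubramanian et al. (2022) and Liu et al. (2024) show that Markov chains become approximately stationary at a cost polynomial in $1/\varepsilon$. Chewi et al. (2023) prove query lower bounds for reaching small Fisher information. Those bounds concern a global criterion and a black-box potential, whereas our criterion is local and our potentials are explicit. We know of no earlier complexity classification of conditional consistency or of local Stein equations.

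Our algorithms use the ellipsoid argument of Papadimitriou & Roughgarden (2008) and its derandomization by Jiang & Leyton-Brown (2015). Anagnostides et al. (2026a,b) recently proved PPAD-hardness for several kinds of correlated equilibria. Our equations differ in that they come from a single potential and have a known solution, $p$ itself. The reduction is guided by the links of PPADS to the pigeonhole principle (Beame et al., 1998) and to linear counting proofs (Göös et al., 2022), and by reversible computation (Bennett, 1973).

## 2 Preliminaries

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $p\propto e^{-V}$ on $\mathbb T^D$, where $V=\sum_F V_F(x_F)$. Let $S_d=\{d\}\cup\Gamma_d$ be the union of the factors containing $d$. We assume $|S_d|\le s$ for a constant $s$. Each $V_F$ is a real trigonometric polynomial with rational coefficients. The *size* $L$, given in unary, bounds $D$, the description length, the degrees and the absolute values of the coefficients.

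The unit-bandwidth RBF kernel for the chordal distance is
$$k_F(x,y)=\exp\sum_{j\in F}\big(\cos(x_j-y_j)-1\big).$$
Coordinate $d$ uses a kernel $k_d$ with RKHS $\mathcal H_d$. The *Single-Kernel* is $k_{S_d}$. The *Multi-Kernel* is the average of $k_F$ over $F\ni d$. We call $k_{\{d\}}$ the *site kernel*.

Put $\mathcal A_df=\partial_df-f\,\partial_dV$. The MP-SVGD direction is $\phi_d^*(x)=\mathbb E_q[\mathcal A_dk_d(x,\cdot)]$. If $c_d(n)$ are the Fourier coefficients of $k_d$, then
$$\|\phi_d^*\|_{\mathcal H_d}^2=\sum_n c_d(n)\,\big|\mathbb E_q\mathcal A_de^{in\cdot x}\big|^2. \tag{1}$$
In one dimension, the $n$th coefficient lies between $2^{-|n|}/(e\,|n|!)$ and $2^{-|n|}/|n|!$.

Write $\mathrm{Res}(q)=\max_d\|\phi_d^*\|_{\mathcal H_d}$. This measures the convergence condition $\phi_d^*\equiv0$, which is stronger than vanishing only at the particles. We study two problems.

- **Fixed Point.** Given $V$ and $\varepsilon=2^{-b}$, with $b$ in unary, output a list of weighted particles $q$ with $\mathrm{Res}(q)\le\varepsilon$. Formally, a list is accepted when an estimate of $\mathrm{Res}$ accurate to $\varepsilon/4$ is at most $3\varepsilon/4$.
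- **Exact Consistency.** Given a model on a fixed finite alphabet, with positive rational factors and $|S_d|\le s$, output weighted particles with $q(x_{S_d})=p(x_d\mid x_{\Gamma_d})\,q(x_{\Gamma_d})$ for all $d$.

PPADS consists of the total search problems that reduce in polynomial time to **Sink-of-Line**. Its input is two circuits $\mathrm{Suc},\mathrm{Pre}:\{0,1\}^n\to\{0,1\}^n$ with $\mathrm{Pre}(0)=0\ne\mathrm{Suc}(0)$. A solution is any $X$ with $\mathrm{Pre}(\mathrm{Suc}(X))\ne X$. The class contains PPAD, and hence two-player Nash equilibrium (Papadimitriou, 1994). It is closed under polynomial-time Turing reductions (Buss & Johnson, 2012).

## 3 Understanding the Cost of Conditional Consistency

Our main result constructs targets for which every accurate fixed point is concentrated on solutions of a hard problem. All proofs are in the appendix.

**Proposition 1.** *For some absolute constant $s$, every Sink-of-Line instance can be converted in polynomial time into a pairwise target on $\mathbb T^D$ with $|S_d|\le s$, a tolerance $\varepsilon=2^{-b}$, and a polynomial-time rounding map, with the following property. For the Single-Kernel and for the Multi-Kernel, every probability measure $q$ with $\mathrm{Res}(q)\le\varepsilon$ gives mass at least $0.9$ to points that round to a solution.*

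Solutions can be checked, so repeated sampling gives the following consequence.

**Corollary.** *Suppose Sink-of-Line has no randomized polynomial-time algorithm. Then, for either kernel, no algorithm running in time $\mathrm{poly}(L,\log(1/\varepsilon))$ on all these targets can output a point whose law is within total variation distance $1/2$ of some $q$ with $\mathrm{Res}(q)\le\varepsilon$.*

The difficulty is present without kernels as well.

**Proposition 2.** *For some absolute constant $s$, Exact Consistency is PPADS-hard for pairwise models on $\{0,1,2\}^D$.*

The idea is that consistency equations can count. If two local events are matched by changing one variable at no cost in energy, they must have equal probability. We use such equalities to count the pairs $(X,Y)$ with $\mathrm{Suc}(X)=Y$ and $\mathrm{Pre}(Y)=X$ in two ways. If $q$ never exhibits a solution, counting from $X$ gives $2^n$. Counting from $Y$ gives at most $2^n-1$. So solutions must have some mass, and a reward term turns this into almost all the mass.

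The Multi-Kernel needs a further step, because it tests only two coordinates at a time and the counting argument involves more. We add rarely activated variables that record larger patterns, and show that tests on pairs force these records to behave like probabilities.

## 4 Matching Upper Bounds

### 4.1 High Precision

**Proposition 3.** *For every fixed $s$, Exact Consistency and Fixed Point, with any of the three kernels, are in PPADS. They have solutions with $O(D)$ and $O(D\log^s(L/\varepsilon))$ particles, respectively.*

With Propositions 1 and 2, this gives PPADS-completeness for every sufficiently large constant $s$, both for Exact Consistency and for the two MP-SVGD kernels. It also shows that these search problems are not NP-hard unless NP = coNP (Megiddo & Papadimitriou, 1991).

### 4.2 Two Tractable Cases

Proposition 1 uses two-dimensional kernels and an exponentially small tolerance. Both are needed.

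**Proposition 4.** *For fixed $s$ and the site kernel, Fixed Point is solvable deterministically in time $\mathrm{poly}(L,\log(1/\varepsilon))$.*

**Proposition 5.** *For fixed $s$ and any of the three kernels, equally weighted particles with $\mathrm{Res}(q)\le\varepsilon$ can be found with probability at least $0.9$ in time $\mathrm{poly}(L,1/\varepsilon)$.*

Proposition 5 is a direct application of the entropy argument of Liu et al. (2024), included for comparison.

## 5 Conclusions and Future Work

In our setting, the convergence condition of MP-SVGD is easy to meet at inverse-polynomial precision and PPADS-complete at exponential precision. The hardness begins exactly when kernels couple two coordinates.

The hard targets have a large constant degree and potentials of polynomial magnitude. We leave open the cases of square grids, uniformly bounded potentials, targets on $\mathbb R^D$, and bandwidths chosen by the median heuristic.

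## References

- Anagnostides, I., Daskalakis, C., Farina, G., Golowich, N., Sandholm, T., Zhang, B. H. (2026a). Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141.
- Anagnostides, I., et al. (2026b). Normal-form correlation in Markov games. arXiv:2610.03621.
- Balasubramanian, K., Chewi, S., Erdogdu, M., Salim, A., Zhang, M. (2022). Towards a theory of non-log-concave sampling. *COLT*.
- Beame, P., Cook, S., Edmonds, J., Impagliazzo, R., Pitassi, T. (1998). The relative complexity of NP search problems. *JCSS*.
- Bennett, C. (1973). Logical reversibility of computation. *IBM J. Res. Dev.*
- Buss, S., Johnson, A. (2012). Propositional proofs and reductions between NP search problems. *Ann. Pure Appl. Logic*.
- Chewi, S., Gerber, P., Lee, H., Lu, C. (2023). Fisher information lower bounds for sampling. *ALT*.
- Fawzi, H., Fawzi, O. (2025). Convergence of linear programming hierarchies for Gibbs states of spin systems. arXiv:2506.06125.
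- Göös, M., Hollender, A., Jain, S., Maystre, G., Pires, W., Robere, R., Tao, R. (2022). Separations in proof complexity and TFNP. *FOCS*.
- Grötschel, M., Lovász, L., Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Jiang, A. X., Leyton-Brown, K. (2015). Polynomial-time computation of exact correlated equilibrium in compact games. *Games Econ. Behav.*
- Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., Wu, D. X. (2024). Locally stationary distributions. arXiv:2405.20849.
- Liu, Q., Wang, D. (2016). Stein variational gradient descent. *NIPS*.
- Megiddo, N., Papadimitriou, C. (1991). On total functions, existence theorems and computational complexity. *Theor. Comput. Sci.*
- Papadimitriou, C. (1994). On the complexity of the parity argument and other inefficient proofs of existence. *JCSS*.
- Papadimitriou, C., Roughgarden, T. (2008). Computing correlated equilibria in multi-player games. *JACM*.
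- Rosen-Zvi, M., Jordan, M. I., Yuille, A. (2005). The DLR hierarchy of approximate inference. *UAI*.
- Wang, D., Zeng, Z., Liu, Q. (2018). Stein variational message passing for continuous graphical models. *ICML*.
- Zhuo, J., Liu, C., Shi, J., Zhu, J., Chen, N., Zhang, B. (2018). Message passing Stein variational gradient descent. *ICML*.

## Appendix A. Detailed Proofs for Section 3

### A.1 A Discrete System

**Clauses.** All variables take values in $\{0,1,2\}$. A *data variable* is true when it is nonzero. A *clause* has the form $z_u\in\Sigma\Rightarrow z_w\in\Sigma'$. This includes conditions on a single variable.

For literals $\ell,\ell'$, the *gate* $t:=\ell\vee\ell'$ consists of four clauses:
$$t=1\Rightarrow\ell,\qquad t\ne1\Rightarrow\neg\ell,\qquad t=2\Rightarrow\ell',\qquad t=0\Rightarrow\neg\ell'.$$
Exactly one value of $t$ satisfies them, and its truth value is $\ell\vee\ell'$. The *copy* $t:=\ell\vee\ell$ takes values in $\{0,1\}$.

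Build two circuits from these gates, on disjoint variables and with bounded fan-out.

- $C_X$ has input $X$. It computes $\mathrm{Suc}(X)$ and a variable $e$ that is true exactly when $\mathrm{Pre}(\mathrm{Suc}(X))=X$.
- $C_Y$ has input $Y$. It computes $\mathrm{Pre}(Y)$ and the gates $o_1:=Y_1\vee Y_1$ and $o_i:=o_{i-1}\vee Y_i$.

Let $N$ be the number of data variables. Form two ordered lists of clauses, with gates in topological order.

- **List A:** $X_i\ne2$ for all $i$; the gates of $C_X$; "$e$ is true"; the copies $Y_i:=\mathrm{Suc}(X)_i$; the gates of $C_Y$.
- **List B:** for each $i$ in turn, $Y_i\ne2$ and the gate $o_i$; "$o_n$ is true"; the other gates of $C_Y$; the copies $X_i:=\mathrm{Pre}(Y)_i$; the gates of $C_X$.

Both lists have length $T=n+4(N-n)+1$. By padding, we may assume $T$ exceeds any given constant. Let "$e$ is true" be clause $j_*+1$ of List A.

List A implies List B. Indeed, it gives $Y=\mathrm{Suc}(X)$ and $\mathrm{Pre}(Y)=X$. If $Y=0$, then $X=0$ and $\mathrm{Suc}(0)=0$, which is excluded.

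**Chains.** Add seven chains $A,B,A^\circ,A^\bullet,B^\circ,B^\bullet,Q$, each of $T$ variables. The value $0$ has no requirements. Nonzero values have the following ones.

1. The previous variable of the chain, if there is one, must be nonzero.
2. Let clause $j$ of List A be $z_u\in\Sigma\Rightarrow z_w\in\Sigma'$. Then $A_j=1$ requires $z_u\notin\Sigma$, and $A_j=2$ requires $z_u\in\Sigma$ and $z_w\in\Sigma'$. Chain $B$ is tied to List B in the same way.
3. The other five chains may not take the value $2$.
4. $A^\circ_1\ne0$ requires $A_1=0$, and $A_1^\bullet\ne0$ requires $A_T\ne0$. The same holds for $B^\circ,B^\bullet$ and $B$.
5. $Q_1\ne0$ requires that $A_{j_*}\ne0$ and that $e$ is false.

These requirements can be written as $z_v\notin\Phi_{uv}(z_u)$, with $\Phi_{uv}(\cdot)\subseteq\{1,2\}$. We call $u$ a *parent* of $v$, and call parents and children *neighbours*.

A configuration is *legal* if it meets all requirements. In a legal configuration, the nonzero variables of a chain form a prefix, whose length we write as $|A|$, $|B|$, and so on. The first $|A|$ clauses of List A hold, and they determine the values on that prefix. If $Q_1\neq0$, then $|A|=j_*$ and $X$ is a solution.

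Each chain variable has at most one parent among the chain variables. So for any $G$, the weights
$$W_v=G+\sum_{w\text{ child of }v}W_w \tag{2}$$
of the chain variables are at most $7TG$.

**Windows.** Join all neighbours, and join any two chain variables whose indices are equal or sum to $T+1$. This graph has bounded degree. A *window* is a ball of radius $20$ in it. A *pattern* $P$ is an assignment to a subset of a window. When $v$ is understood, $P+a$ denotes $P$ extended by $z_v=a$.

### A.2 The Counting Lemma

Let $h_0=C_0T$ and $\delta=2^{-h_0}$. Put $r_v(a)=1$, except that $r_{Q_T}(1)=2^{h_0}$. A table of numbers $m(P)\ge0$ is *balanced* if the following hold up to additive error $\delta$, whenever all the assignments involved are patterns.

- **(T1)** $m(\emptyset)=1$ and $m(P)=\sum_am(P+a)$.
- **(T2)** $m(P)=0$ if $P$ has no legal extension.
- **(T3)** $m(P+a)/r_v(a)=m(P+b)/r_v(b)$ if $P$ assigns all neighbours of $v$, and both $P+a$ and $P+b$ have legal extensions.

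**Lemma 1.** *For a sufficiently large constant $C_0$, every balanced table has $m(Q_1=0)\le0.01$.*

*Proof.* A *local event* is the set of legal configurations that satisfy a condition on part of a window. Its mass $m$ is the sum over the restrictions of its members to that part. By (T1) and (T2), mass within a window is well defined, additive and monotone, up to $O(\delta)$. By (T3), changing one variable other than $Q_T$ preserves mass up to $O(\delta)$ whenever it is a bijection between local events. Here the window must contain that variable and its neighbours.

*Step 1: $Q$ is almost always empty or full.* Extending $Q$ one variable at a time gives, for $0<j<T$,
$$m(|Q|=j)=2^{-h_0}m(|Q|=T)+O(T\delta)=O(T\delta). \tag{3}$$
By telescoping, $m(Q_i\ne0)-m(Q_j\ne0)=O(T^2\delta)$ for all $i,j$. These events are nested. So within a window, replacing a condition $Q_i=0$ by $Q_j=0$ changes a mass by $O(T^2\delta)$.

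*Step 2: emptying the chains.* Let $Z$ be the mass of the event that all chains are empty. Start from the event $Q_1=0$ and make two sweeps, each over $j=T,\dots,1$. The first sets $A^\bullet_j,B^\bullet_j$ to zero. The second sets $A^\circ_j,B^\circ_j,A_j,B_j$ to zero. At index $j$ we retain the condition $Q_j=0$, exchanging it for $Q_1=0$ while we treat $A_{j_*}$.

The events are local, because a zero forces all later variables of its chain to be zero, and $A_T=B_T=0$ forces $A^\bullet,B^\bullet$ to be empty. Each change preserves legality and is at most three-to-one. Hence
$$Z\ge3^{-6T}m(Q_1=0)-O(T^3\delta). \tag{4}$$

*Step 3: two routes.* Route A has three legs. In each, $j$ runs from $0$ to $T$, and unlisted chains are empty:

1. $|A|=|B^\circ|=j$.
2. $|A|=T$, $|B^\circ|=T-j$, $|A^\bullet|=j$.
3. $|A|=T$, $|B|=j$, $|A^\bullet|=T-j$.

Route B exchanges the letters $A$ and $B$. Both routes start with mass $Z$ and end at the same event, whose mass we call $Z'$.

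Each step changes two variables, one after the other, and every event along the way is local. Away from the ends of a leg, the tips of the two moving chains determine all chain lengths through the requirements. The only exception is $|Q|$ when $|A|=j_*$, and then $Q_1$ is in the window. Near the ends of a leg, the window contains both ends of every chain.

A step that extends $A$ or $B$ is a bijection from the part of the current event where the next clause holds onto the next event. Every other step is a bijection between whole events. No step changes the data, so the same statements hold after intersecting with a condition on nearby data.

On the first leg, a data variable that has not yet appeared in the list can be changed freely. By (T3), a clause $X_i\ne2$ or $Y_i\ne2$ therefore multiplies the mass by $2/3$, and a gate multiplies it by $1/3$. The product of these factors is $2^n3^{-N}$.

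On Route A, the mass lost at the clause "$e$ is true" is at most $m(|Q|=1)+O(\delta)$, as we see by setting $Q_1=1$. Nothing is lost on the third leg, because List A implies List B. By (3),
$$Z'\ge2^n3^{-N}Z-O(T\delta).$$

On Route B, follow also the event that $o_i$ is false. When $Y_i$ is introduced, this event requires $Y_i=0$, so it receives the factor $1/3$ in place of $2/3$. Thus the clause "$o_n$ is true" removes a fraction $2^{-n}$ of the mass. The later legs cannot increase the mass, so
$$Z'\le(2^n-1)3^{-N}Z+O(T\delta).$$

These two bounds give $Z=O(3^NT\delta)$. By (4) and $N\le T$, we get $m(Q_1=0)=O(3^{7T}T^3\delta)$, which is at most $0.01$ for large $C_0$. ∎

### A.3 Proof of Proposition 2

Take $G=3h_0$ in (2), and let
$$p(z)\propto r_{Q_T}(z_{Q_T})\prod_{u\text{ parent of }v}2^{-W_v\mathbf 1[z_v\in\Phi_{uv}(z_u)]}.$$
Put a constant factor on every other pair that shares a window.

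Let $q$ be conditionally consistent. If $z_v$ violates one of its requirements, then by (2), setting it to zero multiplies $p$ by at least $2^{G-h_0}$. So under $q$, a violation at $v$ has probability at most $2\cdot2^{-2h_0}$. The configuration is therefore illegal with probability at most $\delta$.

The marginals of $q$ satisfy (T1) and (T2). They satisfy (T3) because the blanket of $v$ contains the rest of every window through $v$. By Lemma 1, some particle is legal and has $Q_1\ne0$. It contains a solution. ∎

### A.4 The Continuous Target

Put $h_i=C^ih_0$ for $1\le i\le6$, where $C$ is a large constant, and take $G=h_6$ in (2). Let $\Lambda=T^4$ and $k=\Lambda^3$. Constants in $O(\cdot)$ do not depend on $C$, and $T$ is large in terms of $C$.

**Bumps.** Fix a small constant $w_0$. A *bump* is the indicator of an arc, convolved with one centred uniform density of width $w_0$ and with $k$ of width $w_0/k$. It equals $1$ on an arc, its *top*, and is monotone on either side. Its slope is $O(1)$. Placing one derivative on each narrow factor bounds its $i$th derivative by $(2k/w_0)^i$ for $i\le k$.

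Write $\theta\prec\tilde\theta$ if $\tilde\theta=1$ on a neighbourhood of the support of $\theta$. We use only a constant number of arcs, and choose $w_0$ small enough to fit them all.

**Base coordinates.** Fix even bumps $\alpha\prec\beta\prec\gamma$ supported in $(-\pi/6,\pi/6)$. Let $\alpha_a,\beta_a,\gamma_a$ be their translates to the *centre* $2\pi a/3$.

For $\Phi\subsetneq\{0,1,2\}$, let $\rho_\Phi$ be $0$ on each short arc joining two centres outside $\Phi$, and $1-\sum_{b\notin\Phi}\gamma_b$ elsewhere. It is a bump or zero. It equals $\mathbf 1[a\in\Phi]$ where $\gamma_a=1$. It is nondecreasing as one moves away from any centre by up to $\pi/2$.

Each discrete variable $v$ receives a coordinate $x_v$, with total potential
$$-h_4\sum_{v,a}\alpha_a(x_v)-(h_0\ln2)\,\gamma_1(x_{Q_T})+\sum_{u\text{ parent of }v}\ \sum_bW_v\,\rho_{\{b\}}(x_u)\,\rho_{\Phi_{uv}(b)}(x_v).$$
We say $x_v$ is *settled at $a$* if $\beta_a(x_v)=1$. Rounding sends $x_v$ to its nearest centre and reads off $X$.

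**Auxiliary coordinates.** Choose bumps $\zeta,\tau_0,\tau_1,\tau_2,\zeta_3,\kappa$ with disjoint supports, in this order, inside $(\pi/4,5\pi/4)$. Choose also $\zeta_a\prec\tau_a$ for $a=0,1,2$, and $\zeta_4\prec\kappa$. Both $\kappa$ and $\zeta_4$ are centred at $\pi$, and all $\zeta_i$ are translates of $\zeta$. For a pattern $P$, put
$$\Pi_P=\sum_{(u,a)\in P}\big(1-\beta_a(x_u)\big).$$

Each nonempty pattern has a *flag* $\xi_P$, with potential
$$-h_1\alpha(\xi_P)+h_5\big(1-\gamma(\xi_P)\big)\Pi_P.$$
Each pair $(P,v)$ for which $P+a$ is a pattern has a *probe* $y=y_{P,v}$, with potential
$$-h_3\alpha(y)+h_5\big(1-\gamma(y)\big)\Pi_P+h_2\sum_a\tau_a(y)\big(1-\beta_a(x_v)\big)+h_5\,\kappa(y)\sum_{w}\big(1-\beta(w)\big).$$
The last sum is over the *rivals* of $y$, meaning the other flags and probes whose potentials involve $x_v$.

Let $V$ be the sum of all these potentials. It is pairwise, has bounded degree, and its coefficients have total absolute value at most $\Lambda$. The edges of our model are all pairs at distance at most two in the interaction graph of $V$.

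The instance $\tilde V$ is a rational Fourier truncation of $V$, accurate to $2^{-k/2}$ in $C^1$. By the estimate in the next proof, polynomial degree suffices. The Fourier coefficients of bumps are explicit products of sinc functions, so $\tilde V$ is computable in polynomial time. Edges with no interaction may be given tiny nonzero potentials within the same accuracy.

### A.5 A Comparison Lemma

Let $x_d,x_j$ be any two adjacent coordinates, and let $g$ be either $1$ or a bump of $x_j$. Let $I$ be an oriented arc, with derivatives taken along its orientation. Let $U$ be a linear combination of bumps and arc length on $I$, with coefficients of total absolute value at most $\Lambda$. For a bump $\theta$ supported in $I$, put
$$[\theta]=\frac{\mathbb E_q[\theta(x_d)\,g]}{\int\theta e^{-U}}.$$

**Lemma 2.** *There is $\varepsilon=2^{-\mathrm{poly}(T)}$ such that the following hold whenever $\mathrm{Res}(q)\le\varepsilon$ for $\tilde V$, with either kernel.*

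*(a) Suppose $\partial_dV\le U'$ wherever $x_d\in I$ and $g>0$. If the support of $\theta$ precedes that of $\tilde\theta$, then $[\theta]\le[\tilde\theta]+e^{-\Lambda^2}$.*

*(b) Suppose $\partial_dV=U'$ wherever $x_d\in I$ and $g>0$, outside an event $\mathcal B$. Then*
$$\big|[\theta]-[\tilde\theta]\big|\le O(\Lambda)\,e^{\max U}\,\mathbb E_q[g\mathbf 1_{\mathcal B}]+e^{-\Lambda^2}.$$

*Proof.* Let $\chi$ be supported in $I$, with
$$\chi'=\frac{\theta e^{-U}}{\int\theta e^{-U}}-\frac{\tilde\theta e^{-U}}{\int\tilde\theta e^{-U}}.$$
Then $|\chi|\le1$, and $\chi\ge0$ in case (a). For $f=\chi(x_d)e^{U(x_d)}g$,
$$[\theta]-[\tilde\theta]=\mathbb E_q[\partial_df-f\,\partial_dV]+\mathbb E_q\big[f\,(\partial_dV-U')\big].$$
It remains to bound the first term by $e^{-\Lambda^2}$ in absolute value.

By the Leibniz and Faà di Bruno formulas, the derivatives of $f$ of order $i\le k$ are at most $e^{O(\Lambda)}(N_0/2)^i$, where $N_0=\Theta(\Lambda k^2)$. Hence
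$$|\hat f(n)|\le e^{O(\Lambda)}\big(N_0/(2\|n\|_\infty)\big)^k.$$
Truncating at $\|n\|_\infty\le N_0$ changes $f$ by at most $e^{O(\Lambda)}2^{-k}$ in $C^1$. Replacing $V$ by $\tilde V$ costs $e^{O(\Lambda)}2^{-k/2}$.

The remaining frequencies are supported on the edge $\{d,j\}$. For both kernels they satisfy $c_d(n)\ge e^{-O(N_0\log N_0)}$. By (1), they contribute at most $\varepsilon e^{O(N_0\log N_0)}$. Take $\varepsilon=2^{-N_0^2}$. ∎

### A.6 Proof of Proposition 1

Assume $\mathrm{Res}(q)\le\varepsilon$. We omit the errors $e^{-\Lambda^2}$, since they are multiplied by at most $e^{O(\Lambda)}$ below. To *move* a coordinate means to apply Lemma 2 to it.

**Step 1: base coordinates are settled and legal.** Move $x_v$ toward the centre $a$ from slightly more than $\pi/3$ away. Every term of $V$ is nonincreasing, so (a) applies with $U=-h_4\alpha_a$ and $g=1$. Take $\tilde\theta\prec\alpha_a$. Take $\theta$ vanishing on the support of $\alpha_a$ and equal to $1$ on the unsettled points of that side within distance $\pi/3$. Summing over centres and sides shows that $x_v$ is unsettled with probability $O(e^{-h_4})$.

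Now let $a\in\Phi_{uv}(b)$. Move $x_v$ along the short arc from $\beta_a$ to $\beta_0$, with $g=\beta_b(x_u)$. The violated term equals $W_v(1-\gamma_0)$. The only $\rho$-terms that can increase are those containing $\rho_{\{0\}}(x_v)=1-\gamma_a(x_v)$, one for each child of $v$. The terms without $\rho$ have total slope $O(h_5)$. By (2), part (a) applies with
$$U=W_v(1-\gamma_0)+(W_v-h_6)(1-\gamma_a)+O(h_5)\,t,$$
where $t$ is arc length. Thus $\mathbb E[\beta_a(x_v)\beta_b(x_u)]\le e^{-h_6+O(h_5)}$.

**Step 2: auxiliary coordinates rarely leave zero.** Call a flag or probe $w$ *out* if $\beta(w)<1$, and *deep* if $w\in[\pi/4,7\pi/4]$. Let $\omega$ be a bump that equals $1$ where $\beta<1$ and vanishes on the support of $\alpha$.

Move $w$ from just beyond $\pi$ to $0$, along either side of the circle. All terms of $V$ are nonincreasing, except the $\tau$-terms, which have slope $O(h_2)$. Cover $\omega$ by one bump on each side. Apply (a) with $U=-h_1\alpha$ for a flag and $U=-h_3\alpha+O(h_2)t$ for a probe. For $g=1$, or any bump $g$ of an adjacent coordinate,
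$$\mathbb E[\omega(\xi)g]\le O(e^{-h_1})\,\mathbb Eg,\qquad \mathbb E[\omega(y)g]\le e^{-h_3+O(h_2)}\,\mathbb Eg. \tag{5}$$
In particular, two adjacent probes are both out with probability at most $e^{-2h_3+O(h_2)}$.

Suppose $(u,a)$ belongs to the pattern $P$ of $w$. Choose $g(x_u)$ vanishing on the support of $\beta_a$ and equal to $1$ where $\gamma_a<1$. Then $\Pi_P\ge1$ wherever $g>0$, so we may add $h_5(1-\gamma)$ to $U$. Choosing the analogous bump of a rival $w'$ of $y$ lets us add $h_5\kappa$ instead. These two choices give
$$\Pr[w\text{ deep},\ \gamma_a(x_u)<1]\le e^{-h_5/2},\qquad \Pr[\zeta_4(y)>0,\ \gamma(w')<1]\le e^{-h_5/2}. \tag{6}$$

Combining this with Step 1 gives an event $\mathcal E$ of probability at most $e^{-h_4/2}$ with the following property. Outside $\mathcal E$, the base coordinates are settled at a legal configuration, and this configuration extends the pattern of every deep auxiliary coordinate.

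**Step 3: the table.** For $i=1,3$, put
$$\eta_i=\frac{\int\zeta}{\int\beta e^{h_i\alpha}}=\Theta(e^{-h_i}).$$
Define $m(\emptyset)=1$ and $m(P)=\mathbb E\zeta(\xi_P)/\eta_1$. By (5), $m(P)=O(1)$. If $P$ has no legal extension, then $m(P)\le\Pr(\mathcal E)/\eta_1$. This proves (T2).

From now on, $\approx$ means equality up to $O(\Lambda e^{-h_1})$, which is $o(\delta)$. Fix a probe $y=y_{P,v}$ and put
$$\nu=\frac{\mathbb E\zeta(y)}{\eta_3},\qquad \nu_a=\frac{\mathbb E[\zeta(y)\beta_a(x_v)]}{\eta_3}.$$
Since $x_v$ is settled outside $\mathcal E$, we have $\nu\approx\sum_a\nu_a$.

**Step 4: $\nu\approx m(P)$.** Suppose $P\ne\emptyset$, and write $\xi=\xi_P$. We evaluate $\mathbb E[\zeta(\xi)\zeta(y)]$ in two ways, using (b).

First move $\xi$ from $\beta$ to $\zeta$, with $g=\zeta(y)$ and $U=-h_1\alpha$. Then move $y$ from $\beta$ to $\zeta$, with $g=\zeta(\xi)$ and $U=-h_3\alpha$. In both cases, $g>0$ implies $\Pi_P=0$ outside $\mathcal E$.

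The only other force comes from the $\kappa$-term of another probe $y'$. In both cases this requires $y$ and $y'$ to be out, and they are adjacent. Therefore, up to an error $e^{-2h_3+O(h_2)}$,
$$\eta_1\mathbb E[\beta(\xi)\zeta(y)]=\mathbb E[\zeta(\xi)\zeta(y)]=\eta_3\mathbb E[\zeta(\xi)\beta(y)]. \tag{7}$$
By (5), deleting the factors $\beta$ causes a relative error $O(e^{-h_1})$. Dividing by $\eta_1\eta_3$ gives $\nu\approx m(P)$.

If $P=\emptyset$, make only the move of $y$, with $g=\beta_a(x_v)$. It gives
$$\nu_a\approx\mathbb E\beta_a(x_v), \tag{8}$$
and hence $\nu\approx1=m(\emptyset)$. In either case $\nu=O(1)$.

**Step 5: $\nu_a\approx m(P+a)$.** Move $y$ along the arc from $\zeta$ to $\zeta_3$, with $g=\beta_b(x_v)$. Part (b) applies with $\mathcal B=\mathcal E$ and $U=h_2\sum_{a\ne b}\tau_a$. Up to $e^{-h_4/3}$, for $a=0,1,2$,
$$\mathbb E[\zeta_a(y)\beta_b(x_v)]=e^{-h_2\mathbf 1[a\ne b]}\eta_3\nu_b,\qquad \mathbb E[\zeta_3(y)\beta_b(x_v)]=\eta_3\nu_b. \tag{9}$$
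Thus $\mathbb E\zeta_a(y)/\eta_3\approx\nu_a$, and
$$\mathbb E\big[\zeta_a(y)\,\mathbf 1\{x_v\text{ is not settled at }a\}\big]=O(\eta_3e^{-h_2}). \tag{10}$$

Repeat the proof of (7) with $\xi_{P+a}$ in place of $\xi_P$ and $\zeta_a(y)$ in place of $\zeta(y)$. There are two changes.

- When the flag moves, the event in (10) is also exceptional. After division by $\eta_1\eta_3$, it costs $O(\Lambda e^{h_1-h_2})$.
- When the probe moves, take $U=-h_3\alpha+h_2\sum_{b\ne a}\tau_b$. This multiplies the error by at most $e^{h_2}$, so it remains $e^{-2h_3+O(h_2)}$.

We obtain $\nu_a\approx m(P+a)$. With Steps 3 and 4, this proves (T1).

**Step 6: proof of (T3).** Let $P,v,a,b$ be as in (T3), and let $I$ be the arc from $\zeta_3$ to $\zeta_4$. Choose a bump $\theta$ that equals $1$ on $I\cap\operatorname{supp}\kappa$, starts after $\zeta_3$, and ends inside the top of $\kappa$.

Moving $y$ backward from $\theta$ to $\zeta_3$, part (a) applies with $U=0$ and $g=1$. By (9), $\mathbb E\theta(y)=O(\eta_3)$. So by (5), the event that $y\in I\cap\operatorname{supp}\kappa$ while some rival is out has probability $O(\eta_3e^{-h_1})$. Outside that event, $\partial_yV=0$ on $I$. Part (b) and (9) now give, for each value $c$,
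$$\mathbb E[\zeta_4(y)\beta_c(x_v)]/\eta_3\approx\nu_c. \tag{11}$$

Finally, move $x_v$ along the short arc from $\beta_a$ to $\beta_b$, with $g=\zeta_4(y)$. By (6), outside an event of probability $O(e^{-h_5/2})$, the condition $g>0$ has two consequences.

- Every rival $w$ has $\gamma(w)=1$. Also $\tau_c(y)=0$ for all $c$. So no auxiliary term exerts a force on $x_v$.
- Every neighbour $u$ of $v$ has $\gamma_{P(u)}(x_u)=1$. Since both $a$ and $b$ are permitted by $P$, all $\rho$-terms involving $x_v$ vanish along the arc.

Thus (b) applies with $U=-\sum_c\big(h_4\alpha_c+\gamma_c\ln r_v(c)\big)$. We have $\int\beta_ce^{-U}=r_v(c)\int\beta e^{h_4\alpha}$, and hence
$$\frac{\mathbb E[\zeta_4(y)\beta_a(x_v)]}{r_v(a)}=\frac{\mathbb E[\zeta_4(y)\beta_b(x_v)]}{r_v(b)}+O(\Lambda e^{h_4-h_5/2}).$$
Dividing by $\eta_3$ and using (11) and Step 5 proves (T3).

**Conclusion.** The table is balanced. By (8), Step 5 and Lemma 1,
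$$\mathbb E\beta_0(x_{Q_1})\approx m(Q_1=0)\le0.01.$$
So with probability at least $0.9$, the base coordinates round to a legal configuration with $Q_1\ne0$. Its input $X$ is a solution. ∎

## Appendix B. Detailed Proofs for Section 4

### B.1 The Ellipsoid Argument

**Lemma 3.** *Let $\mathcal V\subset\mathbb Q^r$ consist of vectors with a given bound on their bit length. Suppose an oracle returns, for each rational $a\ge0$, some $v\in\mathcal V$ with $a\cdot v\le0$. Then, in oracle-polynomial time, one can find a convex combination of at most $r+1$ returned vectors that is coordinatewise nonpositive.*

*Proof.* The oracle separates every point from the polyhedron $\{a\ge0:a\cdot v\ge1\text{ for all }v\in\mathcal V\}$. The ellipsoid method decides emptiness of a polyhedron from a separation oracle, in time polynomial in the dimension and the bit length of its inequalities (Grötschel et al., 1988, Theorem 6.4.1). The same run is valid for the polyhedron defined by the returned vectors alone, so that polyhedron is also empty. Farkas' lemma gives the convex combination. Linear programming finds one with at most $r+1$ terms. ∎

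Equalities are obtained by listing each coordinate with both signs.

There is also an approximate form. Suppose $u(x)$ is bounded and computable, and the oracle finds $x$ with $a\cdot u(x)\le\vartheta\|a\|_1$. Round $u(x)$ to accuracy $\vartheta$ and subtract $2\vartheta$ from every coordinate. Lemma 3 then gives a finitely supported $q$ with $\mathbb E_qu\le3\vartheta$ coordinatewise.

### B.2 Proof of Proposition 3

Consider a graph on strings of polynomial length whose neighbours can be listed in polynomial time. Let $J(x,x')=-J(x',x)\in\mathbb Z^r$ be computable in polynomial time on its edges, and put $v(x)=\sum_{x'}J(x,x')$. We claim that finding convex weights with $\sum_i\lambda_iv(x_i)=0$ is in PPADS.

By Lemma 3 and closure under Turing reductions, it suffices to find $x$ with $a\cdot v(x)\le0$ for a given integer vector $a$. Suppose a fixed vertex $x_0$ fails this test. Draw $\max(a\cdot J(x,x'),0)$ parallel arcs from $x$ to $x'$. At each vertex, number the incoming and outgoing arcs, and let the $i$th outgoing arc be the successor of the $i$th incoming arc. Partial sums give successors and predecessors in polynomial time.

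The last outgoing arc of $x_0$ has no predecessor. Sink-of-Line therefore finds an arc with no successor. Its endpoint has $a\cdot v(x)<0$, which proves the claim.

*Exact Consistency.* Scale the factors to positive integers. Let $w$ be their product, and let $w_d$ be the product of those containing $d$. Use one coordinate of $J$ for each $d$, each blanket assignment and each pair of values $a<b$. On a change of $x_d$ from $a$ to $b$ under that blanket assignment, this coordinate equals $w(x)/w_d(x)$, which does not depend on $x_d$. It has the opposite sign on the reverse change and is zero otherwise.

Give $x_i$ a weight proportional to $\lambda_iw(x_i)$. The equations then say that $q(x_{S_d})/w_d(x_{S_d})$ does not depend on $x_d$. This is conditional consistency, and there are $O(D)$ equations.

*Fixed Point.* The tail of (1) beyond $\|n\|_\infty=n_0$ is at most $\varepsilon^2/8$ for some $n_0=O(\log(L/\varepsilon))$. So it suffices to make $|\mathbb E_q\mathcal A_df|\le\varepsilon/4$ for the sines and cosines $f$ on $S_d$ up to that frequency. There are $O(Dn_0^s)$ such pairs $(d,f)$.

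Take a grid of spacing $h$. Let $w(x)$ be a positive integer approximating a fixed multiple of $e^{-V(x)}$ to relative error $h^2$. Let $\tilde f$ be a dyadic approximation of $f$ to error $h^2$. Up to a common integer scaling, put $J_{d,f}(x,x+he_d)=w(x)\tilde f(x)$, and put $J_{d,f}=0$ on edges in other directions. By Taylor's formula,
$$v_{d,f}(x)=h\,w(x)\Big(\mathcal A_df(x)+O\big(h\,\mathrm{poly}(L,n_0)\big)\Big).$$
Choose $h=\varepsilon/\mathrm{poly}(L,n_0)$, and again weight $x_i$ in proportion to $\lambda_iw(x_i)$. Then $\mathrm{Res}(q)\le\varepsilon/2$. ∎

### B.3 Proof of Proposition 4

Truncate (1) as above and use the approximate form of Lemma 3. The oracle receives trigonometric polynomials $f_d(x_d)$ whose coefficients have total absolute value at most $1$. It must find $x$ with $\sum_d\mathcal A_df_d(x)\le\vartheta$, where $\vartheta=\varepsilon/12$.

For each $d$ there is a probability measure $\mu_d$ on $\mathbb T$ such that
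$$\int f_d'\,d\mu_d\le0,\qquad\int f_d\,g'\,d\mu_d=0\quad\text{for all smooth periodic }g.$$
If $f_d$ has a zero, periodicity gives one at which $f_d'\le0$, and we take the point mass there. Otherwise we take the density proportional to $1/|f_d|$.

We need these relations only for sines and cosines $g$ of degree at most $L$, and only to accuracy $\vartheta/\mathrm{poly}(L)$. A second application of Lemma 3 produces a finitely supported $\tilde\mu_d$ that meets them. Its oracle approximately minimizes a univariate trigonometric polynomial, whose minimum is nonpositive because $\mu_d$ exists. This takes polynomial time, by the half-angle substitution and real root isolation.

As a function of $x_d$, $\partial_dV$ is the derivative of a trigonometric polynomial of degree at most $L$. So the expectation of $\sum_d\mathcal A_df_d$ under $\bigotimes_d\tilde\mu_d$ is at most $\vartheta/2$. Each term involves at most $s$ coordinates, so its conditional expectations are computable in polynomial time. Fix the coordinates one at a time, increasing the conditional expectation by at most $\vartheta/(2D)$ at each step. This gives the required $x$. ∎

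### B.4 Proof of Proposition 5

Run the random-scan Gibbs sampler from the uniform law, whose KL divergence from $p$ is at most $\mathrm{poly}(L)$. By the decomposition in Eq. (7) of Zhuo et al. (2018), resampling coordinate $d$ reduces the divergence by
$$\Delta_d(q)=\mathrm{KL}\big(q\,\big\|\,q(x_{\neg d})\,p(x_d\mid x_{\Gamma_d})\big).$$
By convexity and telescoping, the average $\bar q$ of the first $t$ laws satisfies $\sum_d\Delta_d(\bar q)\le\mathrm{poly}(L)/t$.

The direction $\phi_d^*$ is the mean of an $\mathcal H_d$-valued function of norm at most $\mathrm{poly}(L)$. This mean vanishes under $\bar q(x_{\neg d})\,p(x_d\mid x_{\Gamma_d})$. Pinsker's inequality therefore gives $\mathrm{Res}(\bar q)\le\mathrm{poly}(L)/\sqrt t$.

Replacing $\bar q$ by $M$ independent samples adds at most $\mathrm{poly}(L)/\sqrt M$ in expectation. Each one-dimensional conditional can be sampled to any inverse-polynomial accuracy on a grid of polynomial size. Taking $t$ and $M$ of order $\mathrm{poly}(L)/\varepsilon^2$ and applying Markov's inequality completes the proof. ∎
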